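# How Fast Can Identical Linear Controllers Reject Unmatched Disturbances Without Absolute Positions? The Case of Unweighted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Navarro-Alarcon reject constant matched disturbances in directed networks of double integrators without absolute positions, but their controller for unmatched disturbances uses them. We determine the cost of removing that measurement. We consider identical linear time-invariant controllers of any order, without communication and with bounded control effort. They must work on every unweighted rooted digraph with at most $N$ agents and at most $D$ neighbors per agent, where $D\ge2$ is fixed and $N$ is large. On any fixed network, even with two agents, the least exponentially weighted mean error over a horizon $T$ is
$$\inf_{m=2,3,\dots} D^{N/(m(m+1))}\,T^{-2/m},$$
up to a constant factor and a change of time scale polynomial in $N$. One controller attains this curve at all horizons. Hence the optimal settling time to a fixed small accuracy is $e^{\Theta(\sqrt N)}$, and the optimal integrated error is $D^{N/6}N^{O(1)}$. Controllers of order $o(N)$, including PID laws, incur at least $D^{N/3-o(N)}$.

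**Index Terms.** Multi-agent systems, directed networks, unmatched disturbances, integral action, fundamental limitations.

## I. Introduction

A consensus controller is often designed before its network is known. The designer may have only a bound on the number of agents and on the number of neighbors that each can sense. On directed graphs this uncertainty is costly, because complex Laplacian eigenvalues use up the phase margin that integral action needs.

Several qualitative obstructions are known. Second-order consensus with fixed gains loses stability on large directed rings [2]. Linear protocols that work on all graphs without communication require restrictive agent dynamics [3]. Scalable stability can be recovered with information from two hops away [4]. Quantitative limits for dynamic controllers have been obtained on lattices, where they are polynomial in the network size [5]. These results do not say how well an arbitrary controller can perform when it is designed for all digraphs up to a given size.

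The relevant spectral fact is due to Dmitriev and Dynkin [6]: the Laplacian eigenvalues of a digraph on $N$ nodes satisfy $|\arg\lambda|\le\pi/2-\pi/N$. This sector corresponds to the admissible orders in fractional-order consensus [7]. Finer regions for weighted digraphs are studied in [8], [9]. It is also known that unweighted digraphs can have exponentially small spectral gaps, see, e.g., [10]. For controller design we need to know which *arguments* occur at each small *modulus*.

Recently, Romero and Navarro-Alarcon [1] proposed two smooth linear integral controllers for double integrators on digraphs with a spanning tree. The first rejects matched disturbances using relative positions and the agent's own second state. The second synchronizes the agents under unmatched disturbances, but also feeds back the absolute position. It is natural to ask whether a better linear design could handle the unmatched case with the measurements of the first controller.

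In this paper we show that this is possible only at a severe cost, and we compute that cost. Our contributions, for identical linear time-invariant controllers with bounded effort on unweighted digraphs of bounded degree, are the following:

- A lower bound on the error at every horizon, for every controller order and on every network in the class.
- An explicit controller of order $O(N^2)$ that matches it, up to a polynomial change of time scale and a factor polynomial in the actual number of agents.
- The resulting laws for settling time and integrated error, and a stronger lower bound for low-order controllers.

To our knowledge, no superpolynomial lower bound was previously known for this problem. Several of our tools are borrowed. Hyperbolic geometry was applied to robust stabilization in [11], and omitted-value theorems to simultaneous stabilization in [12]. Invariant polygons come from [6], maximal-volume submatrices from [13], and pole–zero ladders with fractional slope from [14].

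Section II states the problem and Section III proves the results. Section IV gives a numerical illustration and Section V concludes.

**Notation.** $\|\cdot\|$ is the maximum norm or its induced matrix norm. The integer $D\ge2$ is fixed, and
$$\ell=N\ln D,\qquad \beta_m=\pi/2-\pi/m .$$
Positive constants $c,C$, and those in $O(\cdot)$, depend only on $D$ and may change from line to line. Throughout, $N$ exceeds a threshold depending only on $D$. $M[X]$ is the principal submatrix indexed by $X$. A nonnegative matrix is *substochastic* if its row sums are at most one. Hats denote Laplace transforms.

## II. Problem Formulation

Agent $i$ senses a set $\mathcal N_i$ of other agents and measures
$$e_i=(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j).$$
Paths follow the arcs $i\to j$, $j\in\mathcal N_i$. A *root* is an agent that can be reached from every agent.

**Assumption 1.** The graph has $n$ agents with $2\le n\le N$, unit weights, $|\mathcal N_i|\le D$, and a root (equivalently, a directed spanning tree).

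We call such a graph a *network*. The set of nonzero Laplacian eigenvalues of all networks is denoted by $\Lambda$. We use two classical facts.

**Lemma 1** ([6], see [8, eq. (4)]). Every nonzero eigenvalue of a weighted Laplacian of order at most $m$ satisfies $|\arg\lambda|\le\beta_m$.

**Lemma 2** (Montel and Marty, see [15]). Let $G$ be meromorphic in the unit disc and omit three values at mutual spherical distances at least $\gamma>0$. Then its spherical derivative satisfies $G^\#(z)\le C_\gamma/(1-|z|)$.

As in [1], the agents are subject to constant unmatched disturbances:
$$\dot x_i=y_i+d_i,\qquad \dot y_i=u_i. \tag{1}$$
They all run the same controller, of arbitrary order $q$:
$$\dot\xi_i=A_c\xi_i+B_c\,\mathrm{col}(e_i,y_i),\qquad u_i=C_c\xi_i+D_c\,\mathrm{col}(e_i,y_i). \tag{2}$$
The first controller of [1] has this form. All states start at zero.

The controller is *admissible* if $x_i-x_j\to0$ for all $i,j$, all $d$ and all networks. It has *unit effort* on a network if $\|u(t)\|\le1$ there for all $t$ and all $\|d\|\le1$. Some such normalization is needed, since otherwise time can be rescaled at will.

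On a given network, the mean error over a horizon $T$ and the integrated error are
$$\mathcal E(T)=\sup_{\|d\|\le1}\frac1T\int_0^\infty \exp(-t/T)\|e(t)\|\,dt,\qquad \mathcal I=\sup_{\|d\|\le1}\int_0^\infty\|e(t)\|\,dt .$$
Note that $T\mathcal E(T)$ is nondecreasing and at most $\mathcal I$.

**Problem statement.** Determine how small $\mathcal E(T)$ and $\mathcal I$ can be for an admissible controller with unit effort, designed with knowledge of $N$ and $D$.

## III. Main Result

Eliminating $y_i$ gives $\hat u_i=-K(s)\hat e_i$, where $K$ is real, proper and of degree at most $q+1$. Admissibility forces $K\not\equiv0$. Define
$$f(s)=-s^2/K(s),\qquad S(\lambda)=L(L-\lambda I)^{-1}.$$
Since $(s^2I+KL)\hat x=d$, we have
$$\hat u=-S(f)\,d,\qquad \hat e=S(f)\,d/K. \tag{3}$$

The optimal curve will be
$$\mathcal R(t)=\inf_{m=2,3,\dots}D^{N/(m(m+1))}t^{-2/m}=e^{-\Phi(\ln t)},\qquad \Phi(v)=\sup_{m\ge2}\Big(\frac{2v}m-\frac{\ell}{m(m+1)}\Big),$$
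with $\mathcal R(0)=1$. The function $\Phi$ is convex and vanishes for $v\le0$. Comparing consecutive terms shows that the index $m\ge3$ is optimal on $[\ell/(m+2),\ell/(m+1)]$, and that $m=2$ is optimal for $v\ge\ell/4$.

Put $W(v)=v+\Phi(v)$ and $\mathsf m(w)=\max\{2,\lfloor\ell/w\rfloor\}$. Then $W(\ell/(m+1))=\ell/m$, so for $v>0$ the left derivative satisfies
$$\Phi'(v)=\frac2{\mathsf m(W(v))},\qquad \min\Big\{1,\frac{2v}\ell\Big\}\le\Phi'(v)\le\min\Big\{1,\frac{8v}\ell\Big\}. \tag{4}$$
Integration gives $\Phi(v)=v^2/\ell+O(v^3/\ell^2)$ on $[0,\ell/4]$. Therefore
$$\mathcal R(t)=\exp\Big(-\frac{(\ln t)^2}{N\ln D}+O(1)\Big)\ \ \text{if } 0\le\ln t\le 2N^{2/3},\qquad \mathcal R(t)=\frac{D^{N/6}}t\ \ \text{if } t\ge D^{N/4}. \tag{5}$$
By (4), replacing $t$ by $N^{\pm C}t$ changes $\mathcal R(t)$ by a bounded factor when $\ln t\le N/\ln N$. For every $t$ it changes it by at most a polynomial factor.

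### The Lower Bound

**Proposition 1.** Let a controller (2) be admissible. On every network on which it has unit effort,
$$\mathcal E(T)\ge c\,\mathcal R(N^CT)\quad\text{for all }T\ge1,\qquad\text{and}\qquad \mathcal I\ge N^{-C}D^{N/6}.$$

The proof needs two lemmas. The first shows that $\Lambda$ nearly fills certain rays.

**Lemma 3.** There is $C_0=C_0(D)$ with the following property. Let $m\ge3$ and $k\ge2$ be integers with $m(k+D-1)\le N$. Let $0<\delta\le1/2$ and
$$C_0D^{-k}/\delta\le\rho\le\delta/(C_0(m+k)).$$
Then $\Lambda$ has a point within $\delta\rho$ of each of $\rho e^{\pm \mathrm i\beta_m}$.

*Proof.* Put $\sigma=\sum_{j=1}^kD^{1-j}\in[1,2]$ and $p=\rho\sigma/(2\sin(\pi/m))$. For large $C_0$ we have $D^{-k}\le p<1$. Hence the first $k$ base-$D$ digits $t_1,\dots,t_k$ of $p$ are not all zero.

Arrange $m$ identical modules in a ring. Each has agents $a_1,\dots,a_k$ and $D-1$ relays, connected as follows:

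- Each relay senses only the agent $a_1$ of its module.
- Agent $a_j$ senses $a_{j+1}$ (with $a_{k+1}=a_1$), together with $t_j$ relays of the next module and $D-1-t_j$ relays of its own.

Every agent reaches its own $a_1$, which reaches the next module. So Assumption 1 holds.

Let $\varpi=e^{2\pi \mathrm i/m}$. In module $h$, assign the value $\varpi^h$ to the relays and $\varpi^h(1-\lambda+g_j)$ to $a_j$. This is an eigenvector for $\lambda$ provided that $g_1=g_{k+1}=0$ and
$$(D-\lambda)g_j=g_{j+1}+\lambda(D-\lambda)-t_j(1-\varpi),\qquad 1\le j\le k.$$
Solving backwards, the condition becomes
$$F(\lambda):=\sum_{j=1}^k(D-\lambda)^{-j}\big[\lambda(D-\lambda)-t_j(1-\varpi)\big]=0 .$$
We have $1-\varpi=2\sin(\pi/m)e^{-\mathrm i\beta_m}$. For $|\lambda|\le2\rho$ we also have $(D-\lambda)^{-j}=D^{-j}(1+O(k\rho))$. Thus
$$F(\lambda)=\sigma(\lambda-\rho e^{-\mathrm i\beta_m})+O(k\rho^2+D^{-k}).$$
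For large $C_0$ the error term is smaller than $\delta\rho$. Rouché's theorem gives a zero within $\delta\rho$ of $\rho e^{-\mathrm i\beta_m}$. Its conjugate is also an eigenvalue. ∎

The second lemma says that omitting a dense subset of two rays is almost as restrictive as omitting the rays.

**Lemma 4.** Let $m\ge3$, and let $\Gamma$ consist of the rays $\arg\lambda=\pm\beta_m$ together with $0$ and $\infty$. Let $g$ be meromorphic in $\mathrm{Re}\,s>0$, with $g(1)=\pm1$. Suppose that every point of $\Gamma$ is within spherical distance $\delta\le c$ of a value omitted by $g$. Then
$$|g'(1)|\le1+2/m+C\delta^{c}.$$

*Proof.* We use geodesic distance on the unit sphere. Let $G(z)=g((1+z)/(1-z))$ and $r(z)=\mathrm{dist}(G(z),\Gamma)+20\delta$.

Fix $z$ and write $r=r(z)$. The curve $\Gamma$ is connected and contains two antipodal points. It therefore has points at distances $0$, $r/4$ and $r/2$ from its point nearest to $G(z)$. So $G$ omits three values that are within $2r$ of $G(z)$ and at least $r/8$ apart.

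If $r\le1$, rotate the sphere to move $G(z)$ to $0$, and then divide the function by $r$. The three omitted values are now separated by an absolute constant. If $r>1$, they already are. In both cases Lemma 2 gives
$$G^\#(z)\le C\,r(z)/(1-|z|).$$
Since $r(0)\ge1/2$, integration along radii yields $r(z)\ge\frac12(1-|z|)^C$. Hence $G$ avoids $\Gamma$ on the disc of radius $r_0=1-(40\delta)^{1/C}$.

On this disc, $G$ takes values in a sector bisected by $G(0)$, with opening $\gamma\pi$ where $\gamma=1\pm2/m$. The function $(G/G(0))^{1/\gamma}$ has positive real part, so the Schwarz lemma gives $|G'(0)|\le2\gamma/r_0$. Finally, $G'(0)=2g'(1)$. ∎

*Proof of Proposition 1.*

*Step 1: constraints on $f$.* By linearity we may use complex disturbances. If $d$ is an eigenvector of some network for $\lambda\in\Lambda$, then $\hat e=\lambda d/(s^2+\lambda K)$. Since $e(t)\to0$, the function $f$ omits $\Lambda$ in $\mathrm{Re}\,s>0$.

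Now take a network with unit effort. Its Laplacian has trace at least $n-1$ and a zero eigenvalue, so it has an eigenvalue $\mu$ with $|\mu|\ge1$. Apply (3) to the real and imaginary parts of a unit eigenvector. For $s>0$ this gives
$$\frac{|\mu|}{|\mu-f(s)|}\le\frac2s,\qquad \frac{|\mu|\,|f(s)|}{s\,|\mu-f(s)|}\le2\,\mathcal E(1/s).$$
Consequently,
$$|f(4)|\ge1,\qquad \mathcal E(T)\ge\frac T4\min\{1,|f(1/T)|\}. \tag{6}$$

*Step 2: a slope bound.* Let $w(v)=-\ln|f(e^{-v})|$. We claim that there are a constant $w_0$ and a number $a=C\ln N$ such that
$$w'(v)\le1+\frac2{\mathsf m(w+a)}+\frac C{w^2}\qquad\text{whenever } w_0\le w=w(v)\le\frac\ell3-a. \tag{7}$$
For a large constant $B$, set
$$\delta=w^{-B},\qquad k=\Big\lceil\frac{w+(2B+1)\ln w}{\ln D}\Big\rceil,\qquad m=\min\{\lfloor w^2\rfloor,\mathsf m(w+a)\}.$$
Choose $a$ so that $(k+D-1)\ln D\le w+a$ whenever $w_0\le w\le\ell$. Then $m\ge3$ and $m(k+D-1)\le N$. If $w_0$ is large, Lemma 3 applies to every $\rho\in[\delta e^{-w},e^{-w}/\delta]$.

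Thus $g(s)=e^{w}f(e^{-v}s)$ satisfies the hypothesis of Lemma 4 with $C\delta$ in place of $\delta$. Indeed, the parts of $\Gamma$ with modulus below $\delta$ or above $1/\delta$ have spherical length $O(\delta)$. Since $|g'(1)|=|w'(v)|$, a large enough $B$ gives (7).

*Step 3: integration.* Suppose that $w(\ln T)\ge w^*$ for some $w^*\in[w_0,\ell/3-a]$. By (6), $w(-\ln4)\le0$. Hence $w$ crosses the band $[w_0,w^*]$, without leaving it, on some subinterval of $[-\ln4,\ln T]$.

By (4), $V=W^{-1}$ has derivative $1/(1+2/\mathsf m(w))\le1$. So (7) implies
$$\ln4T\ge\int_{w_0}^{w^*}\Big(V'(w+a)-\frac C{w^2}\Big)dw\ge V(w^*+a)-a-C .$$
Thus $w^*\le W(\ln T+a+C_1)-a$, for a constant $C_1\ge w_0$.

If $\ln T+a+C_1<\ell/4$, this last bound lies in $[w_0,\ell/3-a)$. It must therefore bound $w(\ln T)$ itself, and (6) gives
$$\mathcal E(T)\ge\tfrac14e^{-C_1}\,\mathcal R(e^{a+C_1}T).$$
For all larger $T$, the product $T\mathcal R(e^{a+C_1}T)$ is constant by (5), while $T\mathcal E(T)$ is nondecreasing. So the inequality holds for every $T\ge1$. Multiplying by $T$ and letting $T\to\infty$ gives the bound on $\mathcal I$. ∎

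Low-order controllers cannot follow this curve.

**Corollary 1.** Under the hypotheses of Proposition 1, a controller of order $q$ satisfies
$$\mathcal E(T)\ge c\,e^{-12q}\qquad\text{for } 1\le T\le e^{-12q}N^{-C}D^{N/3}.$$
In particular, $q=o(N)$ implies $\mathcal I\ge D^{N/3-o(N)}$.

*Proof.* With $s=e^{-v}$, the derivative $w'(v)$ equals $2$ plus at most $2q+2$ terms $\pm s/(s-z)$, one for each zero or pole $z$ of $K$. A term with $z=0$ is an integer. Any other term is within $1/(e^{|\ln(s/|z|)|}-1)$ of an integer. Since
$$\int_{\mathbb R}\min\Big\{\frac12,\frac1{e^{|x|}-1}\Big\}dx<2,$$
we obtain $\int\mathrm{dist}(w',\mathbb Z)\,dv\le4(q+1)$.

After enlarging $w_0$, (7) gives $w'\le7/4$ in its range. There, $w'\le1+3\,\mathrm{dist}(w',\mathbb Z)$. The crossing in Step 3 therefore requires
$$w^*-w_0\le\ln4T+12(q+1).$$
In the stated range of $T$, the value $w^*=\ln4T+w_0+12q+13$ is at most $\ell/3-a$, and it violates this inequality. Hence $w(\ln T)<w^*$, and (6) gives the first claim. The second follows from $\mathcal I\ge T\mathcal E(T)$. ∎

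### A Matching Controller

**Proposition 2.** There is an admissible controller (2) of order $O(N^2)$ that has unit effort on every network. On every network with $n$ agents, it satisfies, for $\|d\|\le1$, $t\ge0$ and $T\ge1$,
$$\|e(t)\|\le Cn^{32}\,\mathcal R(t/N^{9}),\qquad \mathcal E(T)\le Cn^{32}\,\mathcal R(T/N^{C}),\qquad \mathcal I\le N^CD^{N/6}.$$

We first show that no network is much worse than those of Lemma 3. Let $X_r$ be the set of roots and $X_f$ its complement. The set $X_r$ is strongly connected and no arc leaves it.

If $X$ is either of these sets and $\emptyset\ne A\subseteq X$, every agent of $X\setminus A$ has a path out of $X\setminus A$. Hence $L[X\setminus A]$ is a nonsingular M-matrix, with positive determinant and nonnegative inverse.

**Lemma 5.** Let $X\in\{X_r,X_f\}$ and $2\le m<|X|$. There is $A\subset X$ with $|A|=m$ and
$$\|L[X\setminus A]^{-1}\|\le ND^{N/(m+1)}.$$

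*Proof.* Put $\Delta(A)=\det L[X\setminus A]$, the empty determinant being one. Choose an $m$-element set $A$ that maximizes $\Delta$. Fix $j\in X\setminus A$ and let $B=A\cup\{j\}$.

Consider the walk that moves to a uniformly chosen neighbor and stops on $B$ or outside $X$. For $b\in B$, let $h_b(i)$ be the probability that the walk from $i$ does *not* stop at $b$. The $m+1$ sets $Y_b=\{i:h_b(i)<1/2\}$ are disjoint, so $|Y_b|\le N/(m+1)$ for some $b$.

This $b$ has a path to $B\setminus\{b\}$ or to the complement of $X$, and $h_b=1$ on both sets. Let $b=i_0,i_1,\dots,i_r$ be a shortest path that leaves $Y_b$. Then $r\le|Y_b|$.

For $1\le k<r$, the value $h_b(i_k)$ is the average of $h_b$ over at most $D$ neighbors. It is thus at least $h_b(i_{k+1})/D$. It follows that $h_b(i_1)\ge D^{1-r}/2\ge D^{-N/(m+1)}$. The Schur complement formula now gives
$$\frac{\Delta(B\setminus\{b\})}{\Delta(B)}=\big(L(\mathbf 1-h_b)\big)_b=\sum_{i\in\mathcal N_b}h_b(i)\ge D^{-N/(m+1)}.$$

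Let $G=L[X\setminus A]^{-1}$. By Cramer's rule and the maximality of $A$,
$$G_{jj}=\frac{\Delta(B)}{\Delta(A)}\le\frac{\Delta(B)}{\Delta(B\setminus\{b\})}\le D^{N/(m+1)}.$$
Finally, $G_{ij}=(1-h_j(i))G_{jj}\le G_{jj}$. Summing over $j$ proves the lemma. ∎

**Lemma 6.** Consider a network with $n$ agents, and let $\lambda\ne0$. In each of the following cases, $L-\lambda I$ is invertible.

(a) If $|\lambda|\le D^{-n}/2$, then $\|S(\lambda)\|\le4$.

(b) Let $m\ge2$, $0<\eta\le1$ and $|\arg\lambda|\ge\beta_m+\eta$. If $m\ge n$, or if $|\lambda|ND^{N/(m+1)}\le c_0\eta^4$, then $\|S(\lambda)\|\le C\eta^{-8}$. Here $c_0>0$ is an absolute constant.

*Proof.* (a) For real $z$, put $\delta_i=\max z-z_i$. Then $\delta_j\le D\delta_i+\|Lz\|$ for $j\in\mathcal N_i$. Follow a path from a maximizer to a fixed root, and do the same for $-z$. This gives $|z_i-z_j|\le D^n\|Lz\|$ for all $i,j$. The bound extends to complex $z$ by rotating and taking real parts.

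Let $v_0$ be a probability vector with $v_0^\top L=0$, and put $\Pi=I-\mathbf 1v_0^\top$. If $g=(L-\lambda I)z$, then $Lz=\Pi g+\lambda\Pi z$. Hence $\|Lz\|\le2\|g\|+\frac12\|Lz\|$. This proves the bound, and shows that $g=0$ forces $z=0$.

(b) Let $\epsilon=c_0\eta^4$. We first prove that, for each nonempty $X\in\{X_r,X_f\}$,
$$\|(L[X]-\lambda I)z\|\ge\epsilon|\lambda|\,\|z\|. \tag{8}$$
Take $A=X$ if $|X|\le m$, and otherwise take $A$ from Lemma 5. Put $M=L[X]/|\lambda|$ and $\nu=\lambda/|\lambda|$. Suppose, for a contradiction, that $\|z\|=1$ and $\|(M-\nu I)z\|<\epsilon$.

Then $\|Mz\|\le2$. Solving for the coordinates outside $A$ gives $\|z-Qz_A\|\le2\epsilon$, with $Q$ substochastic. Since $e^{-tM}$ is substochastic, variation of constants gives
$$e^{-t\nu}z=P_tz_A+O(\epsilon),\qquad 0\le t\le4\pi, \tag{9}$$
where $P_t=e^{-tM}Q$ is substochastic.

*Case $m=2$.* Restrict (9) to the rows in $A$ and take $t=\sqrt\epsilon$. With $M'=(I-(P_t)_A)/t$, we get $\|(M'-\nu I)z_A\|=O(\sqrt\epsilon)$.

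The matrix $M'$ has order at most two, nonpositive off-diagonal entries and nonnegative row sums. So its eigenvalues $\mu_k$ are real and nonnegative, and its entries are bounded by its trace. Since $|\mu_k-\nu|\ge(1+\mu_k)\sin(\eta/2)$, Cramer's rule gives $\|(M'-\nu I)^{-1}\|=O(\eta^{-2})$. For small $c_0$, this contradicts $\|z_A\|\ge1-2\epsilon$.

*Case $m\ge3$.* A coordinate with $|z_i|=1$ shows that $\|(M-\nu I)z\|\ge-\mathrm{Re}\,\nu$. Together with $|\arg\nu|\ge\pi/6$, this gives $|\mathrm{Im}\,\nu|\ge1/2$. For $0\le t\le4\pi$, the point $e^{-t\nu}z_i$ therefore takes every direction, with modulus at least $e^{-4\pi}$.

Let $Z$ be the convex hull of $0$ and the entries of $z_A$. By (9), the support function of $Z$ is at least $e^{-4\pi}-O(\epsilon)$ in every direction. So $Z$ contains a disc of fixed radius about $0$. In particular, it has at most $m$ vertices, all of them entries of $z_A$.

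Now (9) gives $e^{-t\nu}Z\subseteq(1+C\epsilon)Z$. Writing the image of each vertex in terms of the vertices shows that $e^{-t\nu}/(1+C\epsilon)$ is an eigenvalue of a stochastic matrix $P$ of order at most $m$. For $t=\sqrt\epsilon$, the weighted Laplacian $(1+C\epsilon)(I-P)/t$ then has an eigenvalue $\nu+O(\sqrt\epsilon)$. For small $c_0$, this contradicts Lemma 1. Thus (8) holds.

To combine the two blocks, let $g=(L-\lambda I)z$. By (8), $|\lambda|\|z_r\|\le\|g\|/\epsilon$. If $X_f\neq\emptyset$, the matrix $Q_f=-L_{ff}^{-1}L_{fr}$ is stochastic, and
$$(L_{ff}-\lambda I)(z_f-Q_fz_r)=g_f+\lambda Q_fz_r .$$
A second use of (8) gives $|\lambda|\|z\|\le3\|g\|/\epsilon^2$. Since $Lz=g+\lambda z$, part (b) follows. ∎

*Proof of Proposition 2.*

*Step 1: construction.* Let $b=8\ln N$ and
$$\kappa(v)=\begin{cases}1,&0\le v\le\sqrt\ell,\\ 1-\Phi'(v-b)+3/N,&\sqrt\ell<v\le2\ell,\\0,&\text{otherwise.}\end{cases}$$
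By (4), $0\le\kappa\le1$. Divide $[0,2\ell]$ into $\lceil2\ell N\rceil$ equal cells. In cell $j$, take the initial subinterval $[v_j,v_j']$ whose length is the integral of $\kappa$ over the cell. Let $\Omega$ be the union of these subintervals, and define
$$K(s)=\frac1{4D}\prod_j\frac{s+e^{-v_j'}}{s+e^{-v_j}}=\frac1{4D}\exp\Big(-\int_\Omega\frac{e^{-x}}{s+e^{-x}}\,dx\Big). \tag{10}$$
This is a cascade of lead filters. The integral action is supplied by $\dot y_i=u_i$. By construction,
$$\Big|\int_0^v(\mathbf 1_\Omega-\kappa)\Big|\le\frac1N\quad\text{for all }v\ge0. \tag{11}$$

*Step 2: gain and phase.* Let $s=\omega e^{\mathrm i\psi}$, with $\omega=e^{-v}$ and, by symmetry, $0\le\psi\le\pi/2$.

Since $\Phi(\sqrt\ell)\le4$, (11) gives $|\Omega\cap[0,v]|\le v-\Phi(v-b)+C$ for $v\ge0$. The integrand in (10) has modulus at most $\min\{1,e^{v-x}\}$. Hence $|1/K|\le C$ for $\omega\ge1$, while for $\omega\le1$,
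$$|1/K(s)|\le Ce^{v-\Phi(v-b)},\qquad |f(s)|\le Ce^{-b-W(v-b)}\le Ce^{-v}. \tag{12}$$

Next, $\arg K$ is the integral over $\Omega$ of $\omega e^{-x}\sin\psi/|s+e^{-x}|^2$. This nonnegative function has integral $\psi$ over $\mathbb R$. It is at most $\chi(x-v)$, where $\chi=1/(2\cosh)$ has integral $\pi/2$. Therefore
$$0\le\arg(-f)=2\psi-\arg K\le\frac\pi2+\int_{\mathbb R\setminus\Omega}\chi(x-v)\,dx .$$
The total variation of $\chi$ is one. Integration by parts and (11) thus give
$$|\arg f(s)|\ge\int_\Omega\chi(x-v)\,dx\ge\int\kappa(x)\chi(x-v)\,dx-\frac1N. \tag{13}$$

*Step 3: stability.* We show that, on every network with $n$ agents,
$$\|S(f(s))\|\le H:=Cn^{16}\qquad\text{for }\mathrm{Re}\,s\ge0,\ s\ne0. \tag{14}$$

First let $v\le\sqrt\ell/2$. Replacing $\Omega$ by $[0,\infty)$ in (10) gives $K_0=s/(4D(s+1))$ and $f_0=-4Ds(s+1)$. Since $\Omega\supseteq[0,\sqrt\ell-1]$,
$$|f/f_0-1|\le Ce^{-\sqrt\ell}/\omega. \tag{15}$$
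Moreover, $\|DI-L\|=D$ and $|f_0-D|=D|1+2s|^2\ge D+4D\omega^2$. For $\omega\ge\omega_1:=e^{-\sqrt\ell/8}$, a Neumann series therefore gives
$$\|(L-fI)^{-1}\|,\ \|(L-f_0I)^{-1}\|\le C\omega^{-2}. \tag{16}$$
This proves (14) for $\omega\ge1/n$. For $e^{-\sqrt\ell/2}\le\omega\le1/n$, we have $|\arg f_0|\ge\pi/2-1/n$, so (15) gives $|\arg f|\ge\beta_n+1/n$. Lemma 6(b) then applies with $m=n$.

Now let $v>\sqrt\ell/2$. By Lemma 6(a), we may assume that $|f|>D^{-n}/2$. Then (12) gives $v\le n\ln D+C$. Hence $N\le Cn^2$, and the window $[v-\ln N,v+\ln N]$ lies in $[0,2\ell]$.

Put $m=\mathsf m(W(v-b+\ln N))$. By (4), $\kappa\ge1-2/m+3/N$ on the window. The mass of $\chi(\cdot-v)$ outside the window is at most $2/N$. So (13) yields
$$|\arg f|\ge\beta_m+\frac{3\pi}{2N}-\frac3N\ge\beta_m+\frac1N .$$
Also, $\ell/(m+1)<W(v-b+\ln N)\le W(v-b)+2\ln N$. By (12),
$$|f|\,ND^{N/(m+1)}\le CN^{-5}\le c_0N^{-4}.$$
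Lemma 6(b) gives $\|S(f)\|\le CN^8\le Cn^{16}$, which proves (14).

In particular, $f(s)\notin\Lambda$. Since $K$ is stable and $K(0)\ne0$, the closed loop associated with each $\lambda\in\Lambda$ is Hurwitz. The controller is therefore admissible.

*Step 4: the error.* By (10), $|sK'/K|\le C$ for $|\arg s|\le3\pi/4$. Rotating $s$ away from the imaginary axis by an angle of at most $\vartheta=c/H$ thus changes $f$ and $K$ by factors $1+O(\vartheta)$. On the axis, $\|f(L-fI)^{-1}\|\le H+1$. A Neumann series therefore extends (14), with $2H$ in place of $H$, to $|\arg s|\le\pi/2+\vartheta$. The bounds on $1/K$ extend as well.

For $t\ge1$, invert (3) along the contour made of the two boundary rays of this sector, for $|s|\ge1/t$, and the arc $|s|=1/t$ inside the sector. Because $v-\Phi(v-b)$ is nondecreasing, on this contour
$$\|\hat e\|\le CH\,t\,\mathcal R(t/N^8),\qquad \int|e^{st}|\,|ds|\le\frac C{\vartheta t}.$$
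Consequently,
$$\|e(t)\|\le Cn^{32}\,\mathcal R(t/N^8),\qquad t\ge1. \tag{17}$$

A stable, strictly proper scalar transfer function of degree $k$ has an impulse response whose $L^1$ norm is at most $2k$ times its $H_\infty$ norm [16, Ch. 4]. Each entry of $\hat e$ has degree $O(N^3)$. Since $v-\Phi(v-b)\le b+\ell/6$, (12) and (14) bound its $H_\infty$ norm by $N^CD^{N/6}$. Hence $\mathcal I\le N^CD^{N/6}$.

*Step 5: the effort.* Let $x^0,u^0$ be the response under $K_0$. Put $p_1=\dot x^0$ and $p_2=p_1+2u^0$. Then
$$2\dot p_1=p_2-p_1,\qquad 2\dot p_2=(I-L/D)p_1-p_2,\qquad p_1(0)=p_2(0)=d .$$
The matrix $I-L/D$ is stochastic, so $\|p_1\|,\|p_2\|\le1$. Thus $\|u^0\|\le1$.

The first part of Step 3 applies to $f_0$ for every $\omega>0$, and gives $\|S(f_0)\|\le Cn^8$ in the closed right half-plane. By (14)–(16) and the resolvent identity,
$$\|u(t)-u^0(t)\|\le\frac1\pi\int_0^\infty\|S(f(\mathrm i\omega))-S(f_0(\mathrm i\omega))\|\,d\omega\le CN^{16}\omega_1+Ce^{-\sqrt\ell}\omega_1^{-3}\le1 .$$
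So $\|u\|\le2$. This also extends (17) to $0\le t\le1$.

The final controller is $\hat u_i=-\frac14K(2s)\hat e_i$. It replaces $x(t)$ by $2x(t/2)$ and $u(t)$ by $u(t/2)/2$. It therefore has unit effort and satisfies the stated bounds on $e$ and $\mathcal I$.

It remains to bound $\mathcal E$. Choose $C_2\ge9$ with $\mathcal I\le N^{C_2}D^{N/6}$, and put $T'=T/N^{C_2}$. If $T'\ge D^{N/4}$, then $\mathcal E(T)\le\mathcal I/T\le\mathcal R(T')$. Otherwise, since $\Phi'\le2/3$ on $(-\infty,\ell/4]$,
$$\mathcal R(t/N^{9})\le\mathcal R(t/N^{C_2})\le\max\{1,(T/t)^{2/3}\}\,\mathcal R(T').$$
Integrating the pointwise bound on $e$ completes the proof. ∎

Together, the two propositions give the order of growth of the settling time. Let $T_\varepsilon$ be the least time after which $\|e(t)\|\le\varepsilon$ for all $\|d\|\le1$.

**Corollary 2.** Fix a network with $n$ agents and an accuracy $0<\varepsilon<c$, and let $N\to\infty$. Every admissible controller with unit effort on this network satisfies
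$$\ln T_\varepsilon\ge\big(\tfrac13-o(1)\big)\sqrt{N\ln D\,\ln(c/\varepsilon)} .$$
If its peak error is $e^{o(\sqrt N)}$, the factor $\frac13$ can be replaced by $1$. The controller of Proposition 2 has bounded peak error and satisfies
$$\ln T_\varepsilon\le(1+o(1))\sqrt{N\ln D\,\ln(Cn^{32}/\varepsilon)} .$$

*Proof.* Let $J=\sup_{\|d\|\le1}\int_0^{T_\varepsilon}\|e\|\,dt$ and $T=1+J/\varepsilon$. Then $\mathcal E(T)\le2\varepsilon$. If $\ln T\le N^{2/3}$, Proposition 1 and (5) give
$$\ln T\ge\sqrt{\ell\ln(c/\varepsilon)}.$$
If $\ln T>N^{2/3}$, the same inequality holds trivially for large $N$.

Unit effort gives $\|x(t)\|\le t+t^2/2$, so $J\le C(1+T_\varepsilon)^3$. Also, $J$ is at most $T_\varepsilon$ times the peak error. These two estimates give the two lower bounds. The upper bound follows from Proposition 2, (5) and the monotonicity of $\mathcal R$. ∎

**Remark 1.** Matched disturbances carry no such cost. In the first controller of [1], take $\gamma_1=1/(4D)$, $\gamma_2=2$ and $\gamma_3=\gamma_4=1$. The characteristic polynomial for $\lambda\in\Lambda$ is $(s+1)(s^2+s+\lambda/(4D))$. It is Hurwitz, because the roots of the quadratic are nonzero and satisfy $|2s+1|^2=|1-\lambda/D|\le1$. The response on a fixed network is thus independent of $N$.

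**Remark 2.** The networks of Lemma 3 never have to be deployed. Being stable on them is what makes the controller slow on every other network, including a leader with one follower.

**Remark 3.** The lower bounds concern the class (2). They make no claim about nonlinear, time-varying, agent-dependent or communicating controllers, or about controllers that filter different neighbors differently. We have not optimized the constants or the threshold on $N$.

## IV. Numerical Illustration

The following values come from formulas and not from simulations. Consider the idealized PI law $y_i=-e_i-k_I\int e_i$. Its polynomial $s^2+\lambda s+\lambda k_I$ is Hurwitz exactly when
$$0<k_I<|\lambda|^2\,\mathrm{Re}\,\lambda/(\mathrm{Im}\,\lambda)^2 .$$
The slowest mode of the directed ring requires $k_I<2\tan^2(\pi/N)$.

Now take the network of Lemma 3 with $D=2$, $m=3$, $k=N/3-1$ and digits $0,\dots,0,1$. It has eigenvalues $\lambda\approx\sqrt3\,2^{-N/3}e^{\pm\mathrm i\pi/6}$, so the limit on $k_I$ is approximately $6\cdot2^{-N/3}$.

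| $N$ | Limit from the ring | Limit from three modules |
|---|---|---|
| 60 | $5.5\times10^{-3}$ | $5.7\times10^{-6}$ |
| 120 | $1.4\times10^{-3}$ | $5.5\times10^{-12}$ |
| 240 | $3.4\times10^{-4}$ | $5.0\times10^{-24}$ |

The ring is therefore far from the worst case. The controller (10) improves on the PI law by using, at each frequency, the fractional integration order $2/m$ that the networks active at that frequency tolerate.

## V. Conclusions

For identical linear time-invariant controllers with bounded effort that must work on all unweighted rooted digraphs of bounded size and degree, the absolute position used in [1] cannot be removed cheaply. Without it, the optimal error on a fixed network first decays like $\exp(-(\ln t)^2/(N\ln D))$, and its integral is $D^{N/6}$ up to polynomial factors. A cascade of $O(N^2)$ lead filters attains these limits, and an order at least proportional to $N$ is needed to attain the integrated error. The least sufficient order remains open.
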